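# PARTITIONED BFGS METHOD WITHOUT NULL STEPS FOR CONVEX FUNCTIONS WITH PIECEWISE LINEAR ELEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theory of variable metric methods for partially separable nonsmooth functions rests on null steps, aggregation and corrections of the metric. We ask what the partitioned BFGS update achieves without them. We consider convex functions with bounded level sets whose nonsmooth elements are piecewise linear in one internal variable and are updated in that variable. A smooth part with positive definite Hessian in its internal variables is allowed, provided its Hessian approximations stay bounded and uniformly positive definite. We prove that every run with weak Wolfe steps through points of differentiability minimizes the function if the normals of the kinks are linearly independent, as in the lasso. If the smooth part is absent or strictly convex, independence is needed only for kinks meeting at a point. This covers full-rank $l_1$ regression with almost every right-hand side. For a piecewise linear function and a nondegenerate limit, the convergence is R-linear, with a factor bounded in terms of the line search constants and the optimal multipliers alone. Three kinks through one point of the plane can cause failure.

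**Key words:** *nonsmooth optimization, partially separable problems, variable metric methods, partitioned BFGS update, global convergence, linear convergence*

**Mathematics Subject Classification:** *65K05, 90C25, 90C53*

## 1 Introduction

Many problems of data fitting and signal restoration lead to objective functions

$$F(x)=h(Cx)+\sum_{i=1}^m\varphi_i(a_i^Tx),\qquad x\in R^n. \tag{1}$$

Here $h:R^p\to R$ is smooth and convex, $a_i\ne0$, and each $\varphi_i:R\to R$ is convex and piecewise linear with finitely many kinks (possibly none). We allow $p=0$, which means that the smooth part is absent. The basic examples are $l_1$ regression and the lasso,

$$F(x)=\sum_{i=1}^m|a_i^Tx-b_i|,\qquad F(x)=\tfrac12\|Cx-b\|^2+\lambda\sum_{i=1}^n|x_i|,\quad\lambda>0. \tag{2}$$

The partitioned BFGS method of Griewank and Toint [6] updates a separate Hessian approximation for every term of a sum. Its global convergence for smooth convex terms was studied in [13] and [5]. Lukšan and Vlček [9] adapted it to locally Lipschitz terms by adding null steps, aggregation of subgradients, restarts and a correction $\rho I$ of the inverse matrix. They proved that cluster points are stationary if $\rho>0$. Their proof uses no property of the BFGS update except positive definiteness, and it gives no rate. Yet their total numbers of evaluations hardly change between 50 and 1000 variables. This suggests a question: does the partitioned update itself minimize nonsmooth functions when all the safeguards are removed?

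The corresponding question for the dense BFGS method was posed by Lewis and Overton [8]. Guo and Lewis [7] proved convergence for a class containing the Euclidean norm. Gebken [4] proved a local stationarity result, assuming convergence of the iterates and a certain behaviour of the eigenvalues. The strongest published results known to us are due to Xie [16]. They give global convergence when the nonsmooth part is positively homogeneous about the minimizer. For general functions (2), they give convergence from a small level set around a unique minimizer. Xie also shows that dense BFGS can stall at a nonoptimal corner of a maximum of four affine functions in the plane. Chen [2] constructs examples in which its linear convergence is arbitrarily slow. Thus two main difficulties are kinks far from the solution and control of the rate.

We overcome both for the partitioned method, with each $\varphi_i$ updated in its internal variable $a_i^Tx$. We assume bounded level sets, a positive definite Hessian of $h$, and bounded, uniformly positive definite approximations of this Hessian. The last condition holds automatically for (2). The starting point, the initial weights and the Wolfe steps are arbitrary, except that the iterates must avoid the kinks.

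- The method minimizes $F$ if the vectors $a_i$ of the nonsmooth elements are independent. If $p=0$ or $C$ has rank $n$, it suffices that those active at any one nonoptimal point be independent (Theorem 1).
- If $p=0$ and the limit is nondegenerate, the R-factor per iteration is at most $1-\varepsilon_1(1-\varepsilon_2)\gamma^2$. Here $\varepsilon_1,\varepsilon_2$ are the Wolfe constants and $\gamma$ is a margin of the optimal multipliers. Neither the dimension nor a condition number appears (Theorem 2). With a smooth part, convergence to a unique, nondegenerate, strictly complementary minimizer is R-linear (Theorem 3).
- Any $n+1$ vectors in general position in $R^n$, $n\ge2$, carry a function (1) on which the method fails from suitable initial data (Theorem 4, for $\varepsilon_1\le1/2$).

We know of no earlier global convergence theorem on the problems (2) for a quasi-Newton method without nonsmooth safeguards. Our class is narrower than that of [9], and we prove nothing about dense BFGS.

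The proofs exploit an analogy with affine scaling, which was applied to $l_1$ problems, with different weights, in [3]. For $p=0$, estimate (10) below is in essence the angle estimate of Tseng and Luo [14]. We derive it from the conformal decomposition of Rockafellar [12]. The sign argument in Lemma 4 is modelled on Dikin's proof [15], and the form $h(Cx)$ of the smooth part comes from [10]. The new point is that the secant weights, although not determined by the current point, are controlled by the Wolfe condition.

Section 2 states the algorithm and Section 3 contains the convergence theory. Section 4 verifies the assumptions for standard problems. Section 5 gives examples of failure.

## 2 Description of the method

Element $i$ is *active* at $x$ if $a_i^Tx$ is a kink of $\varphi_i$. A point is *regular* if no element is active there, that is, if $F$ is differentiable there. A point is *nondegenerate* if the vectors $a_i$ of its active elements are linearly independent.

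At a regular iterate $x^k$ we write

$$z^k=Cx^k,\quad r_i^k=a_i^Tx^k,\quad g_i^k=\varphi_i'(r_i^k),\quad g^k=\nabla F(x^k)=C^T\nabla h(z^k)+\sum_{i=1}^m g_i^ka_i .$$

The Hessian approximation is assembled from a symmetric matrix $M^k$ approximating $\nabla^2h$ and from scalar weights $w_i^k>0$:

$$B^k=C^TM^kC+\sum_{i=1}^m w_i^ka_ia_i^T. \tag{3}$$

Put $s^k=x^{k+1}-x^k$, $s_i^k=a_i^Ts^k$ and $u_i^k=g_i^{k+1}-g_i^k$. By convexity, $u_i^k\ne0$ implies $s_i^ku_i^k>0$. In one variable the BFGS formula gives the secant slope. With the usual rule of skipping updates without positive curvature, it reads

$$w_i^{k+1}=u_i^k/s_i^k\quad\text{if }u_i^k\ne0,\qquad w_i^{k+1}=w_i^k\quad\text{if }u_i^k=0. \tag{4}$$

This is Step 9 of the algorithm in [9], applied to the element matrix $w_i^ka_ia_i^T$. In [9], element matrices start positive definite in all coordinates on which the element depends. The two choices agree for elements depending on one coordinate. For other elements, our proofs need the rank-one form.

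**Algorithm 1**

**Data:** Line search constants $0<\varepsilon_1<\varepsilon_2<1$.

**Step 0: Initiation.** Choose a regular point $x^1$, weights $w_i^1>0$ and a positive definite matrix $M^1$. Set $k=1$.

**Step 1: Direction determination.** If $g^k=0$, stop. Otherwise solve $B^kd^k=-g^k$ and set $e_k=-(g^k)^Td^k=(d^k)^TB^kd^k$.

**Step 2: Line search.** Choose any $t_k>0$ such that $x^{k+1}=x^k+t_kd^k$ is regular and

$$\delta_k:=F(x^k)-F(x^{k+1})\ge\varepsilon_1t_ke_k, \tag{5}$$

$$(g^{k+1})^Td^k\ge-\varepsilon_2e_k. \tag{6}$$

**Step 3: Update.** Compute the weights by (4), determine $M^{k+1}$ (see Section 4), increase $k$ and return to Step 1.

## 3 Properties of the method

If Algorithm 1 stops, it has found a minimizer. We therefore consider an infinite run. The following assumptions hold throughout this section.

**Assumption 1** The set $\mathcal L=\{x:F(x)\le F(x^1)\}$ is bounded. The function $h$ is twice continuously differentiable and its Hessian is positive definite everywhere.

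**Assumption 2** The eigenvalues of all matrices $M^k$ lie in a fixed interval $[\underline M,\overline M]\subset(0,\infty)$.

**Remark 1** If $Cv=0$ and $a_i^Tv=0$ for all $i$, then $F$ is constant along $v$, so $v=0$. Hence $B^k$ is positive definite. On the compact convex set $C\mathcal L$, the eigenvalues of $\nabla^2h$ lie in some interval $[\mu,L]\subset(0,\infty)$. No bound on the weights is assumed.

We write $F^*=\min F$ and $D(z',z)=h(z')-h(z)-\nabla h(z)^T(z'-z)$. The letters $K$ and $\kappa$ denote positive constants that may depend on the run and change from line to line, but do not depend on $k$.

**Remark 2** Convexity gives $\delta_k\le t_ke_k-\frac\mu2\|Cs^k\|^2$. Together with (5), this yields

$$\varepsilon_1t_ke_k\le\delta_k\le t_ke_k,\qquad\|Cs^k\|^2\le K\delta_k,\qquad\sum_k\delta_k<\infty. \tag{7}$$

We first split every step into directions from a fixed finite set, in such a way that their first-order contributions cannot cancel much.

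**Lemma 1** *There are a finite set $V$ of unit vectors and representations $s^k=\sum_{v\in V}\lambda_v^kv$, $\lambda_v^k\ge0$, such that*

$$\sum_v\lambda_v^k|v^Tg^k|\le K\delta_k,\qquad\sum_v\lambda_v^k\|Cv\|_1=\|Cs^k\|_1. \tag{8}$$

*Moreover, $v^Tg^k<0$ whenever $\lambda_v^k>0$ and $Cv=0$.*

**Proof.** Let $c$ range over the vectors $a_i$ and the transposed rows of $C$. Consider the cone of all $v$ such that, for every $c$, the number $c^Tv$ is zero or has the sign of $c^Ts^k$. This cone is polyhedral and contains $s^k$, and only finitely many such cones occur. Choose finitely many unit generators for each of them, let $V$ be their union, and represent $s^k$ by the generators of its own cone. Since the signs agree,

$$\sum_v\lambda_v^k|c^Tv|=|c^Ts^k|\quad\text{for every }c. \tag{9}$$

This gives the equality in (8). From $g^k=-B^kd^k$, (3), (9) and Assumption 2 we obtain

$$\sum_v\lambda_v^k|v^Tg^k|\le\|Cs^k\|\,\|M^kCd^k\|+\sum_iw_i^k|a_i^Ts^k|\,|a_i^Td^k|\le Kt_ke_k\le K\delta_k .$$

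Finally, let $\lambda_v^k>0$ and $Cv=0$. Then $-v^Tg^k=\sum_iw_i^k(a_i^Tv)(a_i^Td^k)$. Every term with $a_i^Tv\ne0$ is positive, and such a term exists by Remark 1. □

**Lemma 2** *The steps satisfy*

$$\|s^k\|\le K(\delta_k+\|Cs^k\|), \tag{10}$$

*so $s^k\to0$. The sequence $\{z^k\}$ converges to a point $z^*$. If $p=0$ or $C$ has rank $n$, then $\{x^k\}$ converges.*

**Proof.** If $Cv=0$, then $v^Tg^k=\sum_ig_i^ka_i^Tv$ takes finitely many values. By Lemma 1, every $v$ with $\lambda_v^k>0$ therefore satisfies $|v^Tg^k|\ge\kappa$ or $\|Cv\|_1\ge\kappa$. Since $\|s^k\|\le\sum_v\lambda_v^k$, (8) implies (10). Then $s^k\to0$ by (7). If $p=0$, we even have $\sum_k\|s^k\|<\infty$, and the proof is complete.

Let $p>0$ and let $z^*$ be a cluster point of $\{z^k\}$. Put

$$D_k=D(z^k,z^*),\qquad\bar g^k=C^T\nabla h(z^*)+\sum_ig_i^ka_i .$$

The numbers $|v^T\bar g^k|$, $v\in V$, $k\ge1$, form a finite set. Hence there is $\kappa>0$ such that each of them is zero or at least $\kappa$. Since $D_k\ge\frac\mu2\|z^k-z^*\|^2$, there is $\eta>0$ such that $D_k\le\eta$ implies $\|g^k-\bar g^k\|\le\kappa/2$. In that case $|v^T\bar g^k|\le2|v^Tg^k|$ for all $v\in V$, and (8) gives $|(\bar g^k)^Ts^k|\le K\delta_k$. On the other hand, convexity of the $\varphi_i$ gives

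$$0\ge F(x^{k+1})-F(x^k)\ge h(z^{k+1})-h(z^k)+\sum_ig_i^ks_i^k=D_{k+1}-D_k+(\bar g^k)^Ts^k .$$

Thus $D_{k+1}\le D_k+K\delta_k$ whenever $D_k\le\eta$. Given $0<\eta'\le\eta$, choose $l$ with $D_l+K\sum_{k\ge l}\delta_k\le\eta'$. By induction, $D_k\le\eta'$ for all $k\ge l$. Hence $z^k\to z^*$. If $C$ has rank $n$, convergence of $\{x^k\}$ follows. □

Let $\mathcal J_k=\{i:u_i^k\ne0\}$ be the set of elements updated in iteration $k$. Let $\mathcal I$ be the set of elements updated infinitely often. Then $\mathcal J_k\subset\mathcal I$ for large $k$.

**Lemma 3** *We have $w_i^k\to\infty$ for $i\in\mathcal I$, and*

$$e_k\le K\Big(\delta_k+\sum_{i\in\mathcal J_k}\frac1{w_i^k}\Big). \tag{11}$$

*Consequently $e_k\to0$.*

**Proof.** The nonzero numbers $u_i^k$ form a finite set and $s_i^k\to0$. Hence (4) gives the first assertion. By (6),

$$(1-\varepsilon_2)e_k\le(g^{k+1}-g^k)^Td^k\le Lt_k\|Cd^k\|^2+\sum_{i\in\mathcal J_k}|u_i^k|\,|a_i^Td^k|. \tag{12}$$

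Here $t_k\|Cd^k\|^2\le t_ke_k/\underline M\le K\delta_k$ and $|a_i^Td^k|\le(e_k/w_i^k)^{1/2}$. Therefore

$$e_k\le K\delta_k+Ke_k^{1/2}\Big(\sum_{i\in\mathcal J_k}1/w_i^k\Big)^{1/2},$$

and (11) follows from the inequality of arithmetic and geometric means. □

The direction $d^k$ supplies multiplier estimates $y_i^k=g_i^k+w_i^ka_i^Td^k$. The equation $B^kd^k=-g^k$ takes the form

$$C^T\big(\nabla h(z^k)+M^kCd^k\big)+\sum_iy_i^ka_i=0. \tag{13}$$

We also have

$$s_i^k=\frac{t_k}{w_i^k}(y_i^k-g_i^k),\qquad\sum_i|y_i^k-g_i^k|\,|s_i^k|\le t_ke_k\le\frac{\delta_k}{\varepsilon_1}. \tag{14}$$

**Lemma 4** *Let the vectors $a_i$, $i\in\mathcal I$, be linearly independent. Then $y^k\to y^*$, and every cluster point $x^*$ of $\{x^k\}$ satisfies*

$$C^T\nabla h(Cx^*)+\sum_iy_i^*a_i=0,\qquad y_i^*\in\partial\varphi_i(a_i^Tx^*),\quad1\le i\le m. \tag{15}$$

*In particular, $x^*$ minimizes $F$.*

**Proof.** For $i\notin\mathcal I$, both $g_i^k$ and $w_i^k$ are eventually constant, and $|y_i^k-g_i^k|\le(w_i^ke_k)^{1/2}\to0$. Hence $y_i^k\to y_i^*$, where $y_i^*=g_i^k$ for large $k$. The inclusion in (15) holds for these $i$ because the subdifferential has a closed graph.

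Since $z^k\to z^*$ and $Cd^k\to0$, equation (13) shows that $\sum_{i\in\mathcal I}y_i^ka_i$ converges. By independence, each $y_i^k$, $i\in\mathcal I$, has a limit $y_i^*$. The equation in (15) follows.

Fix $i\in\mathcal I$. The function $\varphi_i$ has finitely many slopes. So if $k$ is large and $g_i^k\ne y_i^*$, then $y_i^k-g_i^k$ has the sign of $y_i^*-g_i^k$ and modulus at least $\kappa$. By (14), for large $k$,

$$g_i^k\ne y_i^*\quad\Longrightarrow\quad(y_i^*-g_i^k)s_i^k>0\ \text{ and }\ |s_i^k|\le K\delta_k. \tag{16}$$

Let $Q_i$ be the closed set $\{r:y_i^*\in\partial\varphi_i(r)\}$. Suppose that $k$ is large and $g_i^k>y_i^*$. By (16), the sequence $r_i^j$, $j\ge k$, decreases as long as $g_i^j>y_i^*$. If this lasted forever, $g_i^j$ would be nonincreasing and hence eventually constant, contrary to $i\in\mathcal I$. So there is a first $l>k$ with $g_i^l\le y_i^*$. The interval $[r_i^l,r_i^k]$ then meets $Q_i$, and (16) gives

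$$\operatorname{dist}(r_i^k,Q_i)\le K\sum_{j\ge k}\delta_j .$$

The case $g_i^k<y_i^*$ is symmetric, and $r_i^k\in Q_i$ if $g_i^k=y_i^*$. The right-hand side tends to zero, so $a_i^Tx^*\in Q_i$. This proves (15), and hence $0\in\partial F(x^*)$. □

**Theorem 1** *Let Assumptions 1 and 2 hold, together with one of the following conditions.*

*(A) The vectors $a_i$ of all elements having a kink are linearly independent.*

*(B) Either $p=0$ or $C$ has rank $n$, and every point of $\mathcal L$ that is not a minimizer is nondegenerate.*

*Then $F(x^k)\to F^*$. In case (B), the sequence $\{x^k\}$ converges to a minimizer.*

**Proof.** Every element of $\mathcal I$ has a kink, so Lemma 4 settles case (A). In case (B), Lemma 2 gives $x^k\to x^*$. An element inactive at $x^*$ eventually has constant slope, so all elements of $\mathcal I$ are active at $x^*$. If $x^*$ were not a minimizer, it would be nondegenerate, and Lemma 4 would give a contradiction. □

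We turn to the rate. Suppose that $x^k$ converges to a nondegenerate point $x^*$. Then Lemma 4 applies, and $y^*$ is the only vector satisfying (15). Put $r_i^*=a_i^Tx^*$. For an active element, write $\partial\varphi_i(r_i^*)=[g_i^-,g_i^+]$ and $\Delta_i=g_i^+-g_i^-$. The *margin* $\gamma\in(0,1]$ is the smallest nonzero number among

$$\frac{y_i^*-g_i^-}{\Delta_i},\qquad\frac{g_i^+-y_i^*}{\Delta_i},\qquad i\text{ active at }x^*,$$

with $\gamma=1$ if no element is active. We call $x^*$ *strictly complementary* if none of these numbers is zero.

For $i\in\mathcal I$ put $\pi_i^k=|g_i^k-y_i^*|$, $q_i^k=|g_i^k-y_i^k|$ and $\sigma_i^k=\Delta_i/w_i^k$. Further, let

$$f_k=F(x^k)-F^*,\qquad S_k=\sum_{i\in\mathcal I}\pi_i^k\sigma_i^k .$$

For large $k$, the point $r_i^k$ lies in one of the two linear pieces adjacent to $r_i^*$. By (4), $\sigma_i^k$ is then the length of the last step of element $i$ across $r_i^*$. Moreover, either $\pi_i^k=0$, or $\gamma\Delta_i\le\pi_i^k\le\Delta_i$ and $q_i^k=(1+o(1))\pi_i^k$.

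**Lemma 5** *Let $x^k$ converge to a nondegenerate point $x^*$. For large $k$,*

$$f_k=D(z^k,z^*)+\sum_{i\in\mathcal I}\pi_i^k|r_i^k-r_i^*|, \tag{17}$$

$$|r_i^k-r_i^*|\le\sigma_i^k\quad\text{if }i\in\mathcal I\text{ and }\pi_i^k>0, \tag{18}$$

$$e_k\ge(1-o(1))\gamma S_k, \tag{19}$$

$$S_{k+1}=S_k-\sum_{i\in\mathcal J_k}\pi_i^k\sigma_i^k+\sum_{i\in\mathcal J_k}(\Delta_i-\pi_i^k)|s_i^k|. \tag{20}$$

**Proof.** By (15), $f_k$ is the sum of $D(z^k,z^*)$ and the terms $\varphi_i(r_i^k)-\varphi_i(r_i^*)-y_i^*(r_i^k-r_i^*)$. For $i\notin\mathcal I$ the term vanishes, since $y_i^*$ is a subgradient at both points. For $i\in\mathcal I$ it equals $\pi_i^k|r_i^k-r_i^*|$. This proves (17).

Inequality (18) holds immediately after a step across $r_i^*$. Until the next such step, $\sigma_i^k$ and $\pi_i^k$ do not change, and $r_i^k$ moves towards $r_i^*$ by (16). Hence (18) persists.

Inequality (19) follows from $e_k\ge\sum_{i\in\mathcal I}(q_i^k)^2\sigma_i^k/\Delta_i$. Finally, $\pi_i^{k+1}=\Delta_i-\pi_i^k$ and $\sigma_i^{k+1}=|s_i^k|$ for $i\in\mathcal J_k$, while the other terms of $S_k$ are unchanged. This gives (20). □

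In (20), condition (6) forces the removed sum to be large, while condition (5) bounds the added sum by a multiple of the decrease of $F$. This leads to a geometrically decreasing potential.

**Theorem 2** *Let $p=0$, let $\mathcal L$ be bounded, and let the limit $x^*$ of $\{x^k\}$ be nondegenerate, with margin $\gamma$. Then*

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\limsup_{k\to\infty}\big(F(x^k)-F^*\big)^{1/k}\le1-\varepsilon_1(1-\varepsilon_2)\gamma^2 .$$

*Neither uniqueness of the minimizer nor strict complementarity is required.*

**Proof.** Summing (10) gives $\|x^k-x^*\|\le Kf_k$, which proves the first inequality.

By (10) and (7), $\|d^k\|\le Ke_k$. For $i\notin\mathcal I$ and large $k$, we have $y_i^k-y_i^*=w_i^ka_i^Td^k$ with a constant weight. Since $\sum_i(y_i^k-y_i^*)a_i=0$, independence gives $\|y^k-y^*\|\le Ke_k$. Hence

$$|q_i^k-\pi_i^k|\le Ke_k,\qquad i\in\mathcal I. \tag{21}$$

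Note also that $\Delta_i|a_i^Td^k|=q_i^k\sigma_i^k$, and that $\sigma_i^k\to0$ by Lemma 3. Thus (12) and (21) give

$$(1-\varepsilon_2)e_k\le\sum_{i\in\mathcal J_k}q_i^k\sigma_i^k\le\sum_{i\in\mathcal J_k}\pi_i^k\sigma_i^k+o(1)e_k .$$

By (19), the sum removed in (20) is at least $(1-\varepsilon_2-o(1))\gamma S_k$.

Consider the added sum. If $\pi_i^k>0$, then

$$(\Delta_i-\pi_i^k)|s_i^k|\le(1+o(1))\frac{1-\gamma}{\gamma}\,q_i^k|s_i^k| .$$

If $\pi_i^k=0$, then (21) gives $\Delta_i|s_i^k|=t_kq_i^k\sigma_i^k\le K\sigma_i^kt_ke_k=o(1)\delta_k$. By (14), the added sum is therefore at most $(\beta_0+o(1))\delta_k$, where $\beta_0=(1-\gamma)/(\gamma\varepsilon_1)$.

Fix $0<\alpha<(1-\varepsilon_2)\gamma$ and $\beta>\beta_0$, and put $P_k=S_k+\beta f_k$. By (17) and (18), $f_k\le S_k$. Since $\delta_k=f_k-f_{k+1}$, we obtain for large $k$

$$P_{k+1}\le P_k-\alpha S_k\le\Big(1-\frac{\alpha}{1+\beta}\Big)P_k .$$

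Hence $\limsup f_k^{1/k}\le1-\alpha/(1+\beta)$. Let $\alpha$ and $\beta$ tend to their bounds and use $1+\beta_0\le1/(\gamma\varepsilon_1)$. □

**Theorem 3** *Let the hypotheses of Theorem 1 hold. Suppose that $F$ has a unique minimizer $x^*$, which is nondegenerate and strictly complementary. Then $x^k\to x^*$ and $F(x^k)\to F^*$ R-linearly. The set $\mathcal I$ is exactly the active set at $x^*$, and $(B^k)^{-1}a_i\to0$ for $i\in\mathcal I$. The $n-|\mathcal I|$ largest eigenvalues of $(B^k)^{-1}$ stay in a compact subset of $(0,\infty)$.*

**Proof.** Theorem 1 and uniqueness give $x^k\to x^*$. For $i\notin\mathcal I$, the number $y_i^*$ is a slope of $\varphi_i$, so element $i$ is inactive by strict complementarity. Thus $\mathcal I$ is the active set, and $\pi_i^k\ge\gamma\Delta_i$ for all $i\in\mathcal I$ and large $k$.

If $Cv=0$ and $a_i^Tv=0$ for $i\in\mathcal I$, then $F$ is affine along $v$ near $x^*$, so uniqueness forces $v=0$. For $v^k=x^k-x^*$, formula (17) therefore gives

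$$\|v^k\|^2\le K\Big(\|Cv^k\|^2+\sum_{i\in\mathcal I}(a_i^Tv^k)^2\Big)\le Kf_k. \tag{22}$$

The weights outside $\mathcal I$ are eventually constant. Using (17), (18) and (22), we get

$$(v^k)^TB^kv^k\le K\|v^k\|^2+\sum_{i\in\mathcal I}\Delta_i\frac{|r_i^k-r_i^*|^2}{\sigma_i^k}\le Kf_k .$$

Convexity and the Cauchy–Schwarz inequality now yield

$$f_k\le(g^k)^Tv^k=-(d^k)^TB^kv^k\le(Ke_kf_k)^{1/2},$$

so $f_k\le Ke_k$. Also $S_k\le Ke_k$ by (19).

By (16), the sum added in (20) is at most $(\beta-1)\delta_k$ for some constant $\beta>1$. For $P_k=S_k+\beta f_k$ and large $k$, relations (20) and (11) give

$$P_k-P_{k+1}\ge\delta_k+\sum_{i\in\mathcal J_k}\pi_i^k\sigma_i^k\ge\kappa e_k\ge\kappa'P_k$$

with $\kappa'>0$. This and (22) prove the R-linear convergence.

All weights have a positive lower bound along the run, so the matrices $H^k=(B^k)^{-1}$ are bounded. From $B^k\succeq w_i^ka_ia_i^T$ we get $a_i^TH^ka_i\le1/w_i^k$, and hence $H^ka_i\to0$ for $i\in\mathcal I$. The quadratic forms of $B^k$ are bounded on the orthogonal complement of these $a_i$. The minimax characterization of eigenvalues completes the proof. □

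The behaviour of the matrices proved here is the counterpart of the behaviour assumed for dense quasi-Newton matrices in [4].

## 4 Implementation details

Step 2 can always be carried out. The function $\theta(t)=F(x^k+td^k)-F(x^k)+\varepsilon_1te_k$ is convex, with $\theta(0)=0$, $\theta'(0)<0$ and $\theta(t)\to\infty$. Between its largest minimizer and its positive zero, it is negative and increasing. Every $t$ in this open interval that gives a regular point satisfies (5) and (6). Since $x^k$ is regular, only finitely many $t$ are excluded.

In two important cases, the plain partitioned BFGS update of the smooth part satisfies Assumption 2. Suppose that $h$ is a sum of elements in disjoint groups of internal variables, with one block of $M^k$ for each.

- If an element has one internal variable, its secant slopes lie in $[\mu,L]$. This covers least squares and logistic losses.
- If an element is quadratic with positive definite Hessian $G$, the BFGS update of its block $M$ does not increase $\operatorname{tr}(G^{-1}M)-\ln\det(G^{-1}M)$, the potential of [1]. Indeed, in coordinates with $G=I$, the change is at most $1-\tau+\ln\tau\le0$, where $\tau=s^TMs/s^Ts$. This bounds the eigenvalues from both sides.

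For other smooth elements one can use the exact Hessian, or reset the block when it leaves prescribed bounds.

Nondegeneracy is generic. Replace $\varphi_i(r)$ by $\varphi_i(r-b_i)$. If the active vectors at some point satisfy a nontrivial relation $\sum\alpha_ia_i=0$, then $\sum\alpha_i(b_i+\xi_i)=0$ for certain kinks $\xi_i$ of the original functions. Fixing one relation for each dependent set, we see that all points are nondegenerate when $b$ avoids finitely many hyperplanes. Theorems 1 and 2 now have the following consequence.

**Corollary 1** *Consider any infinite run of Algorithm 1 in which every element, smooth or not, has one internal variable and receives the secant update.*

*(i) For the lasso, for $l_1$-regularized logistic regression, and for the function $\frac12\|x-b\|^2+\lambda\sum_{i<n}|x_{i+1}-x_i|$, with arbitrary data and a positive regularization parameter, $F(x^k)\to F^*$.*

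*(ii) For $l_1$ regression with vectors $a_i$ spanning $R^n$, and for all $b$ outside a finite union of hyperplanes, $x^k$ converges to a minimizer at the rate given in Theorem 2.*

## 5 Examples of failure

Our first example is an exact self-similar run. Runs of this type were used for affine scaling in [11] and for dense BFGS in [16].

**Theorem 4** *Let $n\ge2$ and $\varepsilon_1\le1/2$, and let any $n$ of the vectors $a_1,\dots,a_{n+1}\in R^n$ be linearly independent. Let the line search try $t=1$ first and halve the step when (5) fails. Then there are a function (1) with these vectors, $p=0$ and bounded level sets, and initial data from which Algorithm 1 converges to a point that is not a minimizer.*

**Proof.** First let $n=2$, $a_1=(1,0)$, $a_2=(0,-1)$, $a_3=(1,1)$, and

$$F(x)=\varphi(x_1)+\varphi(-x_2)+24|x_1+x_2|,\qquad\varphi(r)=\max(-8r,\,-2r,\,r-3000).$$

The level sets are bounded and $F^*=F(1000,-1000)=-4000$. On the square $\|x\|_\infty<1000$, the function is positively homogeneous. There its gradient is $(22,32)$ in the positive quadrant and $(-32,-22)$ in the negative quadrant. We start from the first row of Table 1.

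| $k$ | $x^k$ | $231\,w^k$ | $F(x^k)$ |
|---|---|---|---|
| 1 | $(9,\ 306)$ | $(1,\ 4,\ 32/5)$ | $9990$ |
| 2 | $(-68,\ -2)$ | $(18,\ 9/2,\ 144/5)$ | $2220$ |
| 3 | $(4/9,\ 136/9)$ | $(81/4,\ 81,\ 648/5)$ | $1480/3$ |

Table 1: A run converging to a degenerate vertex

We find $d^1=-154\,(1,4)$ and $e_1=23100$. The unit step gives $F(-145,-310)=11460$ and is rejected. The step $t_1=1/2$ gives $x^2=(-68,-2)$. It is accepted, since $\delta_1=7770>t_1e_1/2$ and $(g^2)^Td^1>0$. The three internal variables change by $77$, $308$ and $385$ in modulus, and the slopes by $6$, $6$ and $48$. This gives the second row.

The reflection $T(x_1,x_2)=(-x_2,-x_1)$ interchanges the first two elements and preserves the third. We have $x^2=\frac29Tx^1$ and $w^2=\frac92(w_2^1,w_1^1,w_3^1)$. By symmetry and homogeneity, each iteration, including its rejected trial, is the image of the preceding one under $\frac29T$. Thus $x^k\to0$, although $F(0)=0>F^*$.

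In the general case, the unique linear relation among the $a_i$ has no zero coefficient. Rescaling an $a_i$ can be absorbed in $\varphi_i$ and $w_i$, so we may assume $a_1-a_2=a_3+\dots+a_{n+1}$. Take $\varphi_1=\varphi_2=\varphi$ and $\varphi_i=24|\cdot|$ for $i\ge3$. Start with $r_1,r_2,w_1,w_2$ as in the plane. Give each remaining element the planar value of $r_3$ divided by $n-1$, and the planar weight $w_3$ multiplied by $n-1$.

In the internal variables, the direction is the unique minimizer of $\sum_i(g_i\xi_i+\frac12w_i\xi_i^2)$ subject to $\xi_1-\xi_2=\xi_3+\dots+\xi_{n+1}$. By symmetry, $\xi_3=\dots=\xi_{n+1}$. On this subspace both $F$ and the quadratic model coincide with the planar ones, and (4) preserves the relation between the weights. The planar run is therefore reproduced. □

The second example shows that the choice of elements matters even for a separable function.

**Proposition 1** *Let $\varepsilon_1\le1/2$ and $F(x)=\frac12\|x\|^2+|x_1|+|x_2|$ on $R^3$. If (4) is applied to the three elements $\frac12x_1^2+|x_1|$, $\frac12x_2^2+|x_2|$ and $\frac12x_3^2$, then some run satisfying (5) and (6) converges to a point that is not a minimizer.*

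**Proof.** Let $\eta>0$ be small and $\{i,j\}=\{1,2\}$. Suppose that all coordinates are nonzero and at most $\eta$ in modulus, that $w_i=w_3=1$, and that $w_j\ge2/(5|x_j|)$. Then $|d_i|=1+|x_i|$, $|d_j|\le3|x_j|$ and $d_3=-x_3$.

The step $t=5|x_i|/(4+4|x_i|)$ replaces $x_i$ by $x_i^+=-x_i/4$. It moves $x_j$ and $x_3$ towards zero without changing their signs. We have $e=1+O(\eta)$, $\delta\ge\frac34|x_i|\ge\frac35t$ and $(g^+)^Td\ge1-O(\eta)$. Hence (5) and (6) hold if $\eta$ is small enough.

The new weights are $w_j^+=w_3^+=1$ and $w_i^+=1+2/(5|x_i^+|)$. So the initial situation recurs with $i$ and $j$ interchanged. Both $|x_1|$ and $|x_2|$ shrink at least fourfold in two iterations, whence $\sum_kt_k<\infty$. Therefore $x_3^k=x_3^1\prod_{l<k}(1-t_l)$ has a nonzero limit. □

If the two absolute values are made separate elements, Theorems 1 and 3 show that every run on the same function converges R-linearly to its minimizer.

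These results lead to the following conclusions.

- On the problems covered by Theorem 1, the partitioned BFGS update needs no null steps, aggregation or correction of the metric.
- The independence conditions cannot be dropped. Whether failure on degenerate data can occur for a set of initial data of positive measure is left open.
- Kinks should be kept in elements of their own. A piecewise linear element retains its large weight between crossings, whereas an element with curvature can lose it in one step.
- Our rates are asymptotic and count iterations rather than line search trials. They do not cover the nonlinear residuals tested in [9].
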